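# ON THE PRICE OF COMBINING DENSITY ESTIMATORS THAT USE THE SAME SAMPLE

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Jones, Signorini and Hjort (1999) merge a semiparametric density estimator with one of higher order bias, hoping to do as well as the better of the two. We ask how far this is possible for a fixed number $M\ge2$ of arbitrary estimators, each using all $n$ observations. For bounded densities on an interval, with zeros allowed, and integrated squared error, we show that the best remainder in an oracle inequality with leading constant $1\le A\le n$ lies between constant multiples of $A^{-1}$ and $A^{-1+\delta}$, for every $\delta>0$. For fixed $A$ it therefore does not vanish as $n$ grows. If the benchmark is the mean *minimised* error, the exponent $1$ becomes $1/(M-1)$. We obtain corresponding laws, sharp up to a factor $n^{o(1)}$, for smooth compactly supported densities under squared Hellinger loss. Under that loss, a polynomial price can arise even when the parametric vehicle is normal. The optimal combinations are shown to exist, but are not given in a practical form.

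*AMS subject classification*: 62G07, 62C20.

*Key words and phrases.* Aggregation; oracle inequality; semiparametric density estimation.

## 1. Introduction

Modifications of the kernel density estimator tend to succeed at some densities and not at others, so it is natural to try to merge them. In this paper, we find what such a merger costs in the worst case, when nothing is assumed about the estimators being merged.

Our starting point is the multiplicatively corrected estimator
$$\tilde f(x)=g(x)\,n^{-1}\sum_{i=1}^n K_h(x-X_i)/g(X_i),\tag{1.1}$$
based on a random sample $X=(X_1,\dots,X_n)$ from $f$. With a parametric fit as $g$, it is very accurate when the parametric vehicle is right (Hjort and Glad, 1995). With a kernel estimate as $g$, it has bias of order $h^4$ (Jones, Linton and Nielsen, 1995). Jones, Signorini and Hjort (1999) composed the two corrections in order to have both advantages. Their asymptotic expansions were as desired, but their simulations were less encouraging.

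The aim can be stated without reference to (1.1). Let $T_1,\dots,T_M$ be candidate estimators, that is, measurable density-valued functions of $X$. Let $\mathcal L$ be a loss, and write $R(T,f)=E_f\mathcal L(T,f)$. There are two natural benchmarks, and we attach an integer $r$ to each:
$$R_*(f)=\min_j E_f\mathcal L(T_j,f),\qquad r=2;\tag{1.2}$$
$$R_*(f)=E_f\min_j\mathcal L(T_j,f),\qquad r=M.\tag{1.3}$$
The second is the kind of quantity tabulated by Jones, Signorini and Hjort, who minimise over the bandwidth separately for each sample. One would like an estimator $T$ with
$$R(T,f)\le A\,R_*(f)+\Delta\quad\text{for all }f\in\mathcal F.\tag{1.4}$$
Ideally $A$ is a constant and $\Delta$ is of order $n^{-1}$, so that parametric accuracy survives. The best remainder, and the best overall factor, that can be promised for all candidates are
$$\Delta_n(A)=\sup_{T_1,\dots,T_M}\inf_T\sup_{f\in\mathcal F}\{R(T,f)-AR_*(f)\},\qquad
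\Gamma_n=\sup_{T_1,\dots,T_M}\inf_T\sup_{f\in\mathcal F}\frac{R(T,f)}{R_*(f)+n^{-1}}.$$

The usual theory of aggregation does not determine these quantities. It holds back $m$ observations and competes with the candidates at sample size $n-m$ (Yang, 2000; Rigollet and Tsybakov, 2007; Bellec, 2017). Yet the risk of an arbitrary estimator may change greatly when a few observations are removed. Wang, Paterlini, Gao and Yang (2011) point out the lack of full-sample bounds for general estimators. In Gaussian models such bounds exist for affine candidates (Leung and Barron, 2006; Bellec, 2018) and Lipschitz candidates (Bellec and Zhang, 2021). Baraud (2011) allows general candidates, at a cost depending on their distance from models of controlled dimension.

Can one always do nearly as well as the best candidate, at the same sample size? When densities may vanish, the answer is no. The loss is nevertheless limited, and we find its exponent. For bounded densities and integrated squared error (ISE), $\Gamma_n=n^{1/2+o(1)}$ under (1.2) and $\Gamma_n=n^{1-1/M+o(1)}$ under (1.3). For compactly supported densities with four bounded derivatives, and squared Hellinger loss, the exponents are one tenth of these.

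The main theorems are stated, and their upper bounds proved, in Section 2. The principal step is an inequality for Bayes error probabilities that needs no smoothness, entropy or stability condition. Matching examples, and one at the normal density, are given in Section 3. Conclusions follow in Section 4.

## 2. Method and Theoretical Results

Write
$$\rho_s(f,f')=\int f^{1-s}(f')^s\quad(0<s<1),\qquad H^2(f,f')=1-\rho_{1/2}(f,f'),$$
so that $H$ is the Hellinger distance. Primes never denote derivatives.

Let $\mathcal F_b$ be the class of densities on $[0,1]$ bounded by $b$. For an integer $\beta\ge1$, let $\mathcal H_\beta\subset\mathcal F_b$ consist of the densities that vanish outside $[0,1]$, have $\beta$ continuous derivatives on the line, and satisfy $|f^{(\beta)}|\le b$. Constants $c,C$ may change from line to line and may depend on fixed parameters such as $M,b,\beta,\delta$, but not on $n$, $A$ or the candidates. Both theorems hold for either benchmark, with its value of $r$, and for all sufficiently large $n$.

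**Theorem 1.** *Let $\mathcal F=\mathcal F_b$ with $b\ge2$, and let $\mathcal L$ be ISE. For every $\delta>0$,*
$$cA^{-1/(r-1)}\le\Delta_n(A)\le CA^{\delta-1/(r-1)},\qquad 1\le A\le n^{r-1}.\tag{2.1}$$
*Consequently $\Gamma_n=n^{1-1/r+o(1)}$.*

**Theorem 2.** *Let $\mathcal F=\mathcal H_\beta$ with $b$ sufficiently large, let $\mathcal L=H^2$, and put $\sigma_n=n^{-(2\beta+1)/(2\beta+2)}$. There is an absolute constant $A_0$ such that, for every $\delta>0$,*
$$c\,\sigma_nA^{-1/(r-1)}\le\Delta_n(A)\le Cn^\delta\sigma_nA^{-1/(r-1)},\qquad A_0\le A\le(n\sigma_n)^{r-1}.\tag{2.2}$$
*Consequently $\Gamma_n=n^{(1-1/r)/(2\beta+2)+o(1)}$.*

The statements about $\Gamma_n$ follow from (2.1) and (2.2), because $\Gamma_n\le A$ if $\Delta_n(A)<A/n$ and $\Gamma_n\ge A$ if $\Delta_n(A)>A/n$.

*The method.* To obtain (1.4), it suffices to show that for every finitely supported prior $\pi$ on $\mathcal F$, the posterior mean has Bayes risk at most $A\bar R+\Delta$, where $\bar R=\sum\pi(f)R_*(f)$. This is the usual minimax argument. The $\mathcal F_b$-valued estimators form a weakly compact convex subset of $L_2([0,1]^{n+1})$. Each risk is convex and continuous on this set, and so weakly lower semicontinuous. A separating hyperplane gives (1.4) on any finite subset of $\mathcal F$, and compactness gives it on $\mathcal F$.

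Fix such a prior. Draw $f$ from $\pi$, then $X$ from $f$, and then $f'$ from the posterior given $X$. The pairs $(f,X)$ and $(f',X)$ have the same law. By convexity, the Bayes risk of the posterior mean is at most $E\mathcal L(f',f)$.

Under (1.2), let $J(f)$ index a candidate of least risk at $f$, and put $d=H(T_{J(f)},f)$. Under (1.3), put $J\equiv1$ and $d=\min_jH(T_j,f)$. We need to show that $f'$ is close to $f$ when $d$ is small.

We shall use a classical inequality (Le Cam, 1986). Condition on all but the last $m$ observations, and call the resulting posterior $\nu$. For sets $\mathcal S,\mathcal S'$ of densities,
$$P(f\in\mathcal S,\ f'\in\mathcal S'\mid X_1,\dots,X_{n-m})\le\nu(\mathcal S)^{1-s}\nu(\mathcal S')^s\sup\rho_s(Q,Q')^m,\tag{2.3}$$
where $Q,Q'$ range over the convex hulls of $\mathcal S,\mathcal S'$. To see this, let $Z,Z'$ be the contributions of the two sets to the predictive density $\bar Z$ of the last $m$ observations. The left side is $\int ZZ'/\bar Z\le\int Z^{1-s}(Z')^s$. Now integrate out the observations one at a time. The same holds with blocks in place of single observations.

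**Proposition.** *Fix $M\ge2$ and $a,\gamma\in(0,1)$. There is $\lambda_0>0$, depending only on these, with the following property. If $0<\lambda\le\lambda_0$, $0<u\le1$, $nu^2\ge2\log(1/\lambda)$ and*
$$P(d\ge\lambda^\gamma u)\le\lambda^{r+\gamma},\tag{2.4}$$
*then*
$$P\{u\le H(f,f')\le2u,\ \rho_{1/2}(f,f')\ge a\}\le\lambda^{1-\gamma}.\tag{2.5}$$

The idea is that a few rivals to $f$ are eliminated by the last observations. Among many rivals, however, some $r$ survive together often enough to defeat the oracle.

*Proof.* Put $C_1=35/a$. Choose an integer $k$ such that $\epsilon=1/k$ satisfies $(rC_1+4)\epsilon\le\gamma$, and set
$$B=k^2,\quad L=\log(1/\lambda),\quad \ell_0=\lceil\epsilon L/(Bu^2)\rceil,\quad\eta=\lambda^{3\epsilon}u,\quad q=\lambda^{(1+C_1\epsilon)/B}.$$
Throughout, $\lambda$ is sufficiently small in terms of $M,a,\gamma$. In particular $\ell_0u^2\le2\epsilon L/B$. Note also that $q\ge\lambda^{2/B}$. Say that the oracle *fails* at $(f,X)$ if $d\ge\lambda^\gamma u$. If it does not fail, then $d<\eta/2$.

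(i) *Testing one pair.* Consider an ordered pair $(f,f')$ satisfying the two conditions in (2.5). Since $\rho_{1/2}^2\le\rho_s\rho_{1-s}\le\rho_s$, we have
$$\rho_{1/2}\le e^{-u^2},\qquad\rho_s\ge e^{-8u^2/a}.$$
For $x,y\in\{1,\lambda^\epsilon,\dots,\lambda^{(k-1)\epsilon}\}$, let $\ell=\ell(x,y)$ be the least multiple of $\ell_0$ for which
$$\Omega:=\min_{\epsilon\le s\le1-\epsilon}(x^{1-s}y^s)^{1/B}\rho_s(f,f')^\ell\le\lambda^{1/B}.$$
The bounds on $\rho_s$ give
$$\ell_0\le\ell\le k\ell_0,\qquad B\ell\le2L/u^2\le n,\qquad\Omega\ge\lambda^{(1+16\epsilon/a)/B}.\tag{2.6}$$
The function $\ell(\cdot,\cdot)$ is nondecreasing in each argument. Call it the *type* of the pair. There are at most $k^{k^2}$ types.

Let $P_f$ be the joint density of a block of $\ell$ observations from $f$. Put $U=x^{1/B}P_f$, $V=y^{1/B}P_{f'}$ and $\Psi(s)=\log\int U^{1-s}V^s$. The function $\Psi$ is convex and nonpositive on $(0,1)$. Let $s$ attain $\Omega$. We tilt as in Shannon, Gallager and Berlekamp (1967).

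Under the density $U^{1-s}V^s/\Omega$, the variable $\xi=\log(V/U)$ has mean $\dot\Psi(s)$, the derivative of $\Psi$. Its variance is at most $C\ell u^2\le CL$, because the tilted law is a product and $t^s\log^2t\le C(\sqrt t-1)^2$ for $t>0$. Now
$$\min(U,V)=U^{1-s}V^s\exp\{-s\xi_+-(1-s)\xi_-\}.$$
Either $\dot\Psi(s)=0$ or $s$ is an endpoint of $[\epsilon,1-\epsilon]$. In both cases, convexity and $\Psi\le0$ give
$$s\dot\Psi(s)_++(1-s)\dot\Psi(s)_-\le\epsilon|\Psi(s)|/(1-\epsilon).$$
Jensen's inequality and (2.6) therefore yield
$$\int\min(U,V)\ge\Omega^{1/(1-\epsilon)}e^{-C\sqrt L}\ge2q.$$

These bounds are stable. If $H(g,f)\le2\eta$, then $\|P_g-P_f\|_1\le4\eta\sqrt{2\ell}\le\lambda^{2\epsilon}$. For any densities $Q,Q'$ within $L_1$ distance $\lambda^{2\epsilon}$ of $P_f,P_{f'}$ respectively,
$$\int\min(x^{1/B}Q,\ y^{1/B}Q')\ge q,\qquad(x^{1-s}y^s)^{1/B}\rho_s(Q,Q')\le2\lambda^{1/B}.\tag{2.7}$$
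For the second inequality, Hölder's inequality shows that $\rho_s$ changes by at most $2\lambda^{2\epsilon^2}=2\lambda^{2/B}$.

(ii) *Removing crowded densities.* Fix a type, and fix $x,y$. Let $\mathcal S,\mathcal S'$ be random subsets of the support of $\pi$, determined by the first $n-B\ell(x,y)$ observations, with
$$P(f\in\mathcal S)\le x,\qquad P(f\in\mathcal S')\le y.$$
Let $\Phi(x,y)$ be the supremum, over such sets, of the probability that $f\in\mathcal S$, $f'\in\mathcal S'$ and $(f,f')$ has the given type. If $x$ or $y$ equals $\lambda$, set $\Phi(x,y)=\lambda$, which bounds that probability trivially. Condition on the first $n-B\ell(x,y)$ observations, and let $\nu$ be the posterior.

A *bundle* consists of a centre $f_0$ from one of the two sets and $f_1,\dots,f_r$ from the other. We require that these be pairwise at least $\eta$ apart in $H$, that $J(f_1)=\dots=J(f_r)$, and that
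$$\int\min_{0\le i\le r}w_i^{1/B}P_{f_i}\ge(q/2)^r.\tag{2.8}$$
Here $w_i=x$ for members taken from $\mathcal S$, and $w_i=y$ for those taken from $\mathcal S'$.

Whatever the last $B\ell$ observations are, the oracle fails at some member of a bundle. Under (1.2), one estimate cannot be at distance less than $\eta/2$ from both $f_1$ and $f_2$. Under (1.3), $M$ estimates cannot serve $M+1$ members. A minimum of products is at least the product of the minima, so (2.8) gives
$$\sum_{i=0}^r w_iP_{f_i}^{\otimes B}(\text{failure at }f_i)\ge(q/2)^{rB}.\tag{2.9}$$

We remove all bundles by the covering procedure of Bar-Yehuda and Even (1981). Give each $f\in\mathcal S$ a budget $\nu(f)$, and separately do the same for $\mathcal S'$. While some bundle has all its budgets positive, charge its members $tw_i$, with $t$ as large as the budgets allow. Each step exhausts a budget, so the process stops.

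Let $t_*$ be the sum of the values of $t$, and let $\mathcal D\subset\mathcal S$ and $\mathcal D'\subset\mathcal S'$ be the members left with zero budget. Then $\nu(\mathcal D)\le rxt_*$ and $\nu(\mathcal D')\le ryt_*$. No density is charged more than $2\nu(f)$ in all. Hence (2.9) and (2.4) give
$$rE(t_*)\le2r(2/q)^{rB}\lambda^{r+\gamma}\le\lambda^\epsilon.$$
It follows that
$$P(f\in\mathcal D)\le\lambda^\epsilon x,\qquad P(f\in\mathcal D')\le\lambda^\epsilon y.\tag{2.10}$$

(iii) *The remaining densities.* Take a maximal $\eta$-separated subset of $\mathcal S\setminus\mathcal D$, and partition $\mathcal S\setminus\mathcal D$ into cells of radius at most $\eta$ about its points. Do likewise for $\mathcal S'\setminus\mathcal D'$. Link a cell of the first partition to one of the second if they contain a pair of the given type. Then (2.7) holds throughout the convex hulls of their block densities.

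Every cell has fewer than $MN_0$ links, where $N_0=\lceil2r/q\rceil$. Suppose not, and let $f_0$ be the centre of a cell with more. The centres $f_1,\dots,f_{N_0}$ of some $N_0$ linked cells have the same value of $J$. The regions
$$E_i=\{(z,t):0<t<\min(w_0^{1/B}P_{f_0}(z),\ w_i^{1/B}P_{f_i}(z))\}$$
have measure at least $q$, and lie in a region of measure at most one. Counting as in Erdős (1964), put $S=\sum1_{E_i}$. Then
$$\int\binom Sr\ge\frac1{r!}\int(S-r)_+^r\ge\frac{(N_0q/2)^r}{r!}.$$
Thus some $r$ of the regions have an intersection of measure at least $(q/2)^r$. This produces a bundle with positive budgets, a contradiction.

By (2.3) and (2.7), two linked cells with posterior masses $v,v'$ contribute a conditional probability of at most
$$2^B\lambda(v/x)^{1-s}(v'/y)^s\le2^B\lambda(v/x+v'/y).$$
Summing over links and taking expectations gives at most $2^{B+1}MN_0\lambda$.

(iv) *Iteration.* As $\ell(\cdot,\cdot)$ is monotone, the pairs $(\mathcal D,\mathcal S')$ and $(\mathcal S,\mathcal D')$ are determined by the observations allowed for the smaller masses in (2.10). Therefore
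$$\Phi(x,y)\le2^{B+1}MN_0\lambda+\Phi(\lambda^\epsilon x,y)+\Phi(x,\lambda^\epsilon y).$$
The recursion has depth at most $2k$, so $\Phi(1,1)\le CN_0\lambda\le C\lambda^{1-2\epsilon^2}$. Summing over types proves (2.5). $\square$

We use the Proposition in the following form. Let $0<\kappa<1/r$ and $\alpha\in\{2,4\}$. If $E(d^\alpha)\le\bar R$, $R_1=\bar R+n^{-r}$ and $nu^2\ge2\log n$, then
$$P\{u\le H(f,f')\le2u,\ \rho_{1/2}(f,f')\ge a\}\le C(R_1/u^\alpha)^\kappa.\tag{2.11}$$
Indeed, choose $\gamma$ with $(1-\gamma)/(r+5\gamma)\ge\kappa$, and put $\lambda=(R_1/u^\alpha)^{1/(r+5\gamma)}\ge n^{-1}$. If $\lambda\le\lambda_0$, Markov's inequality gives (2.4). Otherwise (2.11) is trivial.

*Upper bound in Theorem 1.* Projecting the candidates onto $\mathcal F_b$ in $L_2$ does not increase their losses, so we may suppose that they lie in $\mathcal F_b$. On that class,
$$4H^4\le\mathrm{ISE}\le8bH^2.$$
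In particular $E(d^4)\le\bar R$.

Take $a=1/(e^2b)$, and let $\bar p$ be the marginal density of $X$. The event $\bar p(X)<e^{-n}$ has probability at most $e^{-n}$. Off this event, the joint density of $(f,f',X)$ is at most $e^n\pi(f)\pi(f')\prod f(X_i)f'(X_i)$. Since $\int ff'\le b\rho_{1/2}(f,f')$, we obtain $P\{\rho_{1/2}(f,f')<a\}\le2e^{-n}$.

Sum (2.11) over $u=2^{-1},2^{-2},\dots$ with $nu^2\ge2\log n$. As $\kappa<1/2$,
$$EH^2(f,f')\le8n^{-1}\log n+2e^{-n}+CR_1^\kappa\sum_uu^{2-4\kappa}\le CR_1^\kappa.$$
By Young's inequality, the Bayes risk is at most
$$CR_1^\kappa\le A\bar R+An^{-r}+CA^{-\kappa/(1-\kappa)}.$$
In the stated range, $An^{-r}\le A^{-1/(r-1)}$. Taking $\kappa$ close to $1/r$ completes the proof. $\square$

*Upper bound in Theorem 2.* Smoothness lets us treat large distances by validation. We hold back some observations and replace them by synthetic ones, using the sample amplification device of Axelrod et al. (2020, 2024); see also Feldman et al. (2026). Synthetic points must avoid the zeros of $f$, so the pilot estimate needs some care.

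From the first $n_1=\lfloor n/2\rfloor$ observations we construct a density $g$ such that, for each $f\in\mathcal H_\beta$, with probability at least $1-n^{-2}$,
$$g\le2f,\qquad\int(g-f)^2/f\le\tau:=Cn^{-\beta/(\beta+1)}\log^2n.\tag{2.12}$$
Let $v$ be the largest power of two not exceeding $n^{-1/(\beta+1)}$. For each dyadic interval $I\subset[0,1]$ with $n^{-2}\le|I|\le v$, let $\hat f_I$ be the Legendre series estimator on $I$ of degree $\beta-1$. Let $m_I$ and $\hat m_I$ be the averages of $f$ and $\hat f_I$ over $I$, and put $t_I=\log n/(n|I|)$.

The bias of $\hat f_I$ is at most $C|I|^\beta\le Ct_I$. Apply Bernstein's inequality to the $O(n^2)$ coefficients. With probability at least $1-n^{-2}$, for all $I$,
$$\hat m_I+t_I\asymp m_I+t_I,\qquad\sup_I|\hat f_I-f|\le e_I:=C\{(\hat m_I+t_I)t_I\}^{1/2}.$$
On this event, $g_1(x)=\max_{I\ni x}\{\hat f_I(x)-e_I\}_+$ satisfies $0\le f-g_1\le\min(f,2e_I)$ on each $I$.

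On a dyadic interval of length $v$, $f$ is within $Cv^\beta$ of a polynomial $P$ of degree less than $\beta$. Let $\zeta(x)$ be the smaller of $v$ and the distance from $x$ to the complex zeros of $P$, with $\zeta=v$ if $P$ is constant. If $\zeta(x)\ge2n^{-2}$, choose $I\ni x$ with $\zeta(x)/2<|I|\le\zeta(x)$. Factorising $P$ shows that $|P|\le2^\beta|P(x)|$ on $I$. Hence $m_I\le C\{f(x)+t_I\}$, and
$$\{f(x)-g_1(x)\}^2/f(x)\le Ct_I\le C\log n/\{n\zeta(x)\}.$$
The other points of the interval have measure $O(n^{-2})$. Each interval of length $v$ thus contributes at most $Cn^{-1}\log^2n$ to $\int(f-g_1)^2/f$. Adding these contributions and normalising $g_1$, whose integral is at least $1/2$ for large $n$, proves (2.12).

Now put $n_2=n-n_1$ and $m=\lfloor(n_2/\tau)^{1/2}/\log n\rfloor$. Set aside the last $m$ observations. Insert $m$ independent draws from $g$ at random positions in what remains of the second half, and call the resulting sample of size $n$ $X^*$.

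Given a first half satisfying (2.12), the likelihood ratio $\Lambda$ of $X^*$ to a genuine sample is the average of all products of $m$ of the $n_2$ values $g/f$. By Maclaurin's inequality, $\Lambda\le\exp\{m(\bar\xi-1)\}$, where $\bar\xi$ is the mean of these values. Since $|g/f-1|\le1$ and $e^t\le1+t+t^2$ for $|t|\le1$, under genuine sampling
$$E(\Lambda^{\log n})\le\exp(m^2\tau\log^2n/n_2)\le e.$$
Hölder's inequality then gives, for every event $E$,
$$P_f(X^*\in E)\le e^3P_f(X\in E)+Cn^{-2}.\tag{2.13}$$

Put $u_0^2=8m^{-1}\log n\asymp\sigma_n\log^3n$, and let $u>u_0$. Consider the $M$ open Hellinger balls of radius $u/8$ about the $T_j(X^*)$. They are convex, and do not involve the last $m$ observations. By (2.13), each of $f$ and $f'$ lies outside their union with probability at most $e^3P(d\ge u/8)+Cn^{-2}$. Two balls containing points at distance $u$ or more are at least $u/2$ apart, so by (2.3) they contribute at most $e^{-mu^2/4}\le n^{-2}$. Therefore
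$$P\{H(f,f')\ge u\}\le2e^3P(d\ge u/8)+Cn^{-2}.$$

Use this for dyadic $u>u_0$, and use (2.11) with $\alpha=2$ and $a=1/2$ for $u\le u_0$. Since $E(d^2)=\bar R$, there is an absolute constant $C_2$ such that
$$EH^2(f,f')\le C_2\bar R+Cu_0^{2(1-\kappa)}R_1^\kappa+Cn^{-1}\log n.$$
For $A\ge A_0=2C_2$, Young's inequality bounds this by
$$A\bar R+An^{-r}+Cu_0^2A^{-\kappa/(1-\kappa)}+Cn^{-1}\log n.$$
In the stated range, $An^{-r}\le n^{-1}\le\sigma_nA^{-1/(r-1)}$. Again take $\kappa$ close to $1/r$. $\square$

## 3. Negative Results

In all our examples the first candidate is a fixed density $g$, which plays the part of the parametric vehicle. The others search for one of many possible sets of holes in $g$. An estimator that is very accurate at $g$ must ignore apparent holes, and it then misses real ones. The reasoning is in the spirit of the constrained risk inequality of Brown and Low (1996), and the candidates form a list decoder in the sense of Elias (1957).

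Let $0<\lambda\le1$ and $n^{-1}\le\mu\le\mu'\le\min(\mu+2/n,1/2)$, and suppose that $W=\lfloor\lambda(1-\mu)^{-n}\rfloor\ge1$. We shall construct densities $f_1,\dots,f_W$ and sets $V_1,\dots,V_W$ of $g$-probability $\mu$ such that
$$f_i=0\text{ on }V_i,\qquad f_i\le g/(1-\mu'),\qquad\mu/2\le\mathcal L(f_i,g)\le6\mu.\tag{3.1}$$
For $\mathcal L=H^2$, the third condition follows from the first two. Say that $i$ *survives* if $V_i$ contains no observation, and let $N$ be the number of survivors. We shall also arrange that
$$E_g\{N(N-1)\cdots(N-j+1)\}\le C\lambda^j,\qquad j=2,r.\tag{3.2}$$

*Consequences of (3.1) and (3.2).* Put $T_1=g$. If $N\le r-1$, let $T_2,\dots,T_{N+1}$ be the surviving $f_i$. Every candidate not so specified equals $g$. Then $R_*(g)=0$.

Let $p_i$ and $p_g$ be the joint densities of the sample, and let $\bar P$ have density $W^{-1}\sum p_i$. By (3.1),
$$W^{-1}p_i\le2e^4\lambda^{-1}p_g\,1\{i\text{ survives}\}.\tag{3.3}$$
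Hence $\bar P(N\ge j)\le C\lambda^{j-1}$ for $j=2,r$. Under $f_i$, some candidate is exactly right unless $N\ge r$, in which case all equal $g$. When $r=2$, that candidate is always $T_2$. For either benchmark, then,
$$W^{-1}\sum_iR_*(f_i)\le C\mu\lambda^{r-1}.\tag{3.4}$$
When $r=2$, this also holds with $R(T_2,f_i)$ in place of $R_*(f_i)$.

For any estimator $T$, the triangle inequality gives $\mu\le4\mathcal L(T,g)+4\mathcal L(T,f_i)$. Multiply by $W^{-1}p_i$, integrate over $\{N=1\}$ and sum over $i$. By (3.3),
$$\mu(1-C\lambda)\le C\lambda^{-1}R(T,g)+4W^{-1}\sum_iR(T,f_i).\tag{3.5}$$
If $T$ satisfies (1.4), the right side is at most $C\Delta/\lambda+CA\mu\lambda^{r-1}$. Taking $\lambda=c_1A^{-1/(r-1)}$, with $c_1$ small, we obtain
$$\Delta_n(A)\ge c\mu A^{-1/(r-1)}.\tag{3.6}$$
In the ranges of Theorems 1 and 2 we shall have $\lambda\ge c/(n\mu)$ and $n\mu\to\infty$, so that $W\ge1$ for large $n$.

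*Lower bound in Theorem 1.* Let $g$ be uniform on $[0,1]$. Let $V_i$ be the set of points whose $i$th binary digit is zero, and let $f_i=2$ off $V_i$. Then (3.1) holds with $\mu=\mu'=1/2$. Under $g$, $N$ is binomial with parameters $W$ and $2^{-n}$, which gives (3.2). Now apply (3.6). $\square$

For smooth densities we need sets of limited complexity. Suppose that there are $G^2$ disjoint cells, each of $g$-probability $p\le1/n$, with $\mu=Gp\le1/(2r)$. Divide them into $G$ groups of $G$ cells. Form each $V_i$ by choosing one cell at random from every group, all choices being independent.

The union of $j\le r$ of these sets has probability $j\mu-pD$, where $D$ counts repeated cells. The chance that all $j$ survive is
$$(1-j\mu+pD)^n\le(1-\mu)^{jn}e^{2D}.$$
The groups contribute independently to $D$. Each contribution is at most $r$, and is nonzero with probability at most $r^2/G$. Thus
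$$E(e^{2D})\le(1+r^2e^{2r}/G)^G\le C.$$
It follows that (3.2) holds on average over the choice of sets. Some choice therefore satisfies it for both values of $j$, with twice the constant.

*Lower bound in Theorem 2.* Let $g_0$ be a smooth density supported in $[0,1/2]$, with $b$ large enough that $|g_0^{(\beta)}|\le b/2$. Take $G=\lceil n^{1/(2\beta+2)}\rceil$, and divide $[1/2,1]$ into $G^2$ equal cells. In each cell place a rescaled copy of a fixed smooth bump, with mass $p=c_2/n$. Its $\beta$th derivative is at most $CpG^{2\beta+2}$, which is below $b/2$ when $c_2$ is small.

Let $g$ be $(1-G^2p)g_0$ plus these bumps, and let $f_i=g/(1-\mu)$ off $V_i$. All these densities belong to $\mathcal H_\beta$. Conditions (3.1) and (3.2) hold with $\mu'=\mu\asymp\sigma_n$, and (3.6) completes the proof. $\square$

The vehicle in the last example depends on $n$. A polynomial price can also arise for the standard normal density $\phi$, which belongs to the vehicle family used in the simulations of Jones, Signorini and Hjort.

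**Theorem 3.** *Let $\mathcal L=H^2$. Let $\mathcal F$ consist of the densities on the line with $\beta$ continuous derivatives, $f\le2\phi$ and $|f^{(\beta)}|\le b$, where $b$ is sufficiently large. For each large $n$ there is an estimator $S$ such that every estimator $T$ satisfies*
$$\max\Big\{nR(T,\phi),\ \sup_{f\in\mathcal F}\frac{R(T,f)}{R(S,f)+n^{-1}}\Big\}\ge c\,n^{1/(6\beta+4)}(\log n)^{-1/8}.$$

*Proof.* Put $g=\phi$ and $\omega=n^{-3/(3\beta+2)}$. Define $z>0$ by $\phi(z)=\omega^\beta$, so that $z\asymp(\log n)^{1/2}$. The interval $[z,z+1/z]$ has normal probability at least $\omega^\beta/(5z)$. With
$$G=\lfloor\{n\omega^\beta/(15z)\}^{1/2}\rfloor\asymp n^{1/(3\beta+2)}(\log n)^{-1/4},$$
it contains $2G^2+1$ consecutive intervals of probability $p=1/n$. Each has length at least $1/(n\omega^\beta)>2\omega$. Use the even-numbered ones as cells, and choose the $V_i$ as above.

Let $\chi_i$ equal one on $V_i$ and fall smoothly to zero within distance $\omega$ of it, with $j$th derivative $O(\omega^{-j})$. Let $f_i$ be proportional to $\phi(1-\chi_i)$. Since $|\phi^{(j)}|\le Cz^j\omega^\beta$ on $[z,z+1/z]$, Leibniz's rule bounds $f_i^{(\beta)}$ by a constant. The mass removed outside $V_i$ is at most $2G\omega^{\beta+1}\le2/n$. Hence $f_i\in\mathcal F$, and (3.1) holds with $\mu=G/n$ and $\mu'=\mu+2/n$.

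Take $r=2$, $\lambda=G^{-1/2}$ and $S=T_2$. If $A$ denotes the maximum in the theorem, then (3.4) and (3.5) give $G/n\le CAG^{1/2}/n$. Thus $A\ge cG^{1/2}$. $\square$

## 4. Conclusions

In the classes studied here, no general method can give an arbitrary density estimator parametric accuracy at a vehicle while preserving its accuracy elsewhere, even up to a constant factor. The obstruction applies to every combined estimator, and not just to selections or averages of the candidates.

Something can always be retained, however. For bounded densities and ISE, Theorem 1 limits the worst-case factor under (1.2) to $n^{1/2+o(1)}$. With four derivatives and Hellinger loss, Theorem 2 allows a constant factor with remainder $n^{-9/10+o(1)}$. That is smaller than $n^{-8/9}$, so the difficulty there concerns only candidates whose risk is closer to $n^{-1}$.

The choice of benchmark also matters. Against the best risk, the exponent is the same for every fixed number of candidates. Against the mean minimised error, each additional candidate makes it worse. Thus oracle tuning of the second kind can overstate what is attainable by more than a constant.

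Our counterexamples are specially constructed, and they do not show that any particular version of (1.1) behaves badly. They also rely on zeros of the density. We have not determined the sharp trade-off between $A$ and $\Delta$ for densities bounded away from zero, or for ISE on smooth classes. A computable estimator attaining the upper bounds also remains to be found.
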